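# Random Sparse Linear Systems Read Under a Budget: A Decoupling Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many outputs of a random sparse linear system must be read in order to estimate one input symbol. The outputs pass through independent smooth channels, the input has finite moments of all orders, and the node degree $d$ grows more slowly than any power of the system size. The reader knows the matrix and selects outputs adaptively. For budgets polynomial in $d$, the optimal performance is determined exactly in the large-system limit: the best reader sees the symbol through a scalar Gaussian channel. Its signal-to-noise ratio obeys a recursion in which each half-step of density evolution is replaced by an optimal stopping problem. Suppose further that the first iteration of belief propagation is informative, and let $t\to\infty$ after the large-system limit. To obtain a fixed proper share of the gain of iteration $t+1$, it is then necessary and sufficient to read a fraction $e^{-ht+o(t)}$ of the outputs that this iteration uses. The exponent $h$ is an explicit entropy, which vanishes only when both the input and the channel are Gaussian. For nonadaptive readers the exponent is always zero.**

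## I. Introduction

Consider a vector $\boldsymbol X$ that is mixed by a sparse random matrix $\underline{\boldsymbol S}$ and then observed through a bank of noisy channels. The outputs are called chips. Suppose that only the symbol $X_1$ is wanted and that chips are costly to fetch, as when one record is retrieved from a stored sketch. What accuracy can be bought with $Q$ chips, and which chips should they be?

Building on Montanari and Tse [1], Guo and Wang [2] showed that the chips within distance $2t-1$ of a symbol are asymptotically equivalent to a scalar Gaussian channel. Its signal-to-noise ratio (SNR) $\eta^{(t)}$ is that of $t$ iterations of belief propagation (BP). They observed that, when density evolution has a unique fixed point, a vanishing fraction of the chips is therefore as good as all of them. Rangan [3] obtained the same performance with a simpler algorithm. Celentano, Montanari and Wu [4] proved that, for dense Gaussian matrices, no first-order method does better in $t$ iterations. These results count iterations, each of which uses a whole layer of the graph. They do not determine what is possible for a reader that skips some branches and follows others to a greater depth.

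Selecting observations optimally in a graphical model is computationally hard, even on polytrees [5]. Heuristics that concentrate message passing on the branches most relevant to one variable appear in [6], [7]. The closest exact results in spirit concern a different problem, the number of leaves needed to evaluate a game tree [8], [9].

This paper solves the selection problem for the model of [2], with smooth channels and budgets polynomial in the degree. Decoupling survives adaptive selection, and the sequence $\eta^{(t)}$ is replaced by a sequence of functions of the budget. The recursion for these functions also gives the optimal branching factor. At load $\beta$, each iteration of BP multiplies the number of chips read by $\beta d^2$. For large $t$, an optimal reader needs only the factor $\beta d^2e^{-h}$.

The proof uses Le Cam's likelihood expansion [10] and Skorokhod's embedding [11]. It also borrows a product inequality from direct product theorems for decision trees [12], and the pricing of independent projects from the theory of the Gittins index [13]. The exponent $h$ has the form familiar from multiplicative cascades [14].

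## II. Model and Formulation

### A. Linear System

The symbols $X_1,\dots,X_K$ are independent with common law $P_X$, which has zero mean, unit variance and finite moments of all orders. Given $\boldsymbol X$ and the $L\times K$ matrix $\underline{\boldsymbol S}$, the chips are independent, with

$$Y_l\sim f\big(\cdot\,\big|\,(\underline{\boldsymbol S}\boldsymbol X)_l\big). \tag{1}$$

Here $f(y|w)$ is a density with respect to a $\sigma$-finite measure $\mu$ on a Euclidean space. We assume that the channel is *smooth*: $f$ is positive and continuously differentiable in $w$, and for some constant $\kappa_0$ the score $\phi(y,w)=\partial_w\log f(y|w)$ satisfies

$$\int|\phi(y,w)|^3f(y|w)\,\mu(\mathrm dy)\le \kappa_0(1+|w|)^{\kappa_0}. \tag{2}$$

Examples include additive Gaussian or Cauchy noise, logistic and probit outputs, and Poisson counts with intensity $\log(1+e^w)$.

### B. Random Ensemble and Large-System Limit

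Each chip is joined to each symbol independently with probability $d/L$. The entry of $\underline{\boldsymbol S}$ on an edge is $\pm1/\sqrt{\Lambda_k}$, where $\Lambda_k$ is the degree of the symbol. All other entries are zero. The signs may be random, as in [2], or fixed. We let $K,L,d\to\infty$ with $K/L\to\beta\in(0,\infty)$ and $d=K^{o(1)}$.

Call the matrix *$t$-regular* if the following two conditions hold:

1) The nodes within distance $2t+3$ of $X_1$ induce a tree.
2) Each node within distance $2t+2$ has degree within a factor $1\pm d^{-1/3}$ of its nominal value, which is $d$ for symbols and $dK/L$ for chips.

For fixed $t$, regularity has probability tending to one. Indeed, a breadth-first search meets $d^{O(1)}$ nodes, each degree is atypical with probability $e^{-\Omega(d^{1/3})}$, and a cycle is closed with probability at most $d^{O(1)}/K$. In a $t$-regular matrix, the number of chips at distance $2t+1$ from $X_1$ is asymptotic to

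$$L_t=d(\beta d^2)^t .$$

### C. Readers

A *reader with budget $Q$* knows $\underline{\boldsymbol S}$, $P_X$ and $f$, and has a random seed. It reads at most $Q$ chips, one at a time, anywhere in the system. Each choice may depend on the values already read, and computation is unrestricted. The *transcript* consists of the seed, the chosen indices and the values read. The reader is *nonadaptive* if its choices do not depend on those values.

## III. Main Results

Write $\mathrm{mmse}(\gamma)$ for the minimum mean-square error in estimating $X\sim P_X$ from

$$Z=\sqrt\gamma\,X+N, \tag{3}$$

where $N\sim\mathcal N(0,1)$ is independent of $X$.

**Theorem 1:** Under the assumptions of Section II, fix an integer $t\ge0$ and $c\in[0,\infty)$, and let $Q/L_t\to c$. If $c=0$ and $t\ge1$, assume also that $Q\ge L_{t-1}$. Let $Z$ be given by (3) with $\gamma=\eta_t(c)$, defined in (6) below. Along every sequence of $t$-regular matrices:

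1) There are readers with budget $Q$ that compute a statistic $\hat Z$ such that $(X_1,\hat Z)$ converges in law to $(X,Z)$.
2) For any readers with budget $Q$, there are randomized maps $\Gamma$ such that the laws of $(X_1,\text{transcript})$ and $(X,\Gamma(Z))$ have total variation distance tending to zero.

In particular, the least mean-square error attainable with budget $Q$ tends to $\mathrm{mmse}(\eta_t(c))$.

Thus one reader realizes the scalar channel, and everything seen by any other reader can be simulated from that channel. We now define $\eta_t$ by means of two scalar models in continuous time.

1) *Input model.* Let $B_a=aX+\tilde B_a$, where $\tilde B$ is a standard Brownian motion independent of $X\sim P_X$. Let $\mathcal G_a$ be generated by $(B_s)_{s\le a}$ and an independent seed. Put $M_a=\mathsf E\{X|\mathcal G_a\}$.
2) *Output model.* Let $B$ be a standard Brownian motion on $[0,\beta]$ and let $Y\sim f(\cdot|B_\beta)$. Let $\mathcal G_a$ be generated by $Y$, $(B_s)_{s\le a}$ and an independent seed. Put $M_a=\mathsf E\{\phi(Y,B_\beta)|\mathcal G_a\}$.

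In each model $M$ is a square-integrable martingale. It is continuous, because under an equivalent measure the filtration is Brownian with an independent initial enlargement. Let $m(a)=\mathsf EM_a^2$. The subscripts "in" and "out" identify the model, so that $m_{\rm in}=1-\mathrm{mmse}$. Ordinary density evolution is

$$\eta^{(0)}=0,\qquad \eta^{(t+1)}=m_{\rm out}\big(\beta\, m_{\rm in}(\eta^{(t)})\big). \tag{4}$$

This is the form in [3], [4]. The formula printed in [2] omits the conditioning on $B_a$, which makes no difference for additive noise. The sequence $\eta^{(t)}$ is nondecreasing and has a limit $\eta\le J:=m_{\rm out}(\beta)<\infty$.

A *profile* is a nonnegative, continuous, concave, nondecreasing function $u$ on $[0,1]$, extended by $u(c)=u(1)$ for $c>1$. One may think of $u(c)$ as the observation time that can be bought at cost $c$. A random $\sigma\in[0,1]$ is *admissible* if $\{\sigma\le s\}\in\mathcal G_{u(s)}$ for all $s$. Define

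$$(\mathcal Tu)(c)=\sup\big\{\mathsf EM_{u(\sigma)}^2:\ \sigma\text{ admissible},\ \mathsf E\sigma\le c\big\}. \tag{5}$$

Then $\mathcal Tu$ is again a profile, running from $m(u(0))$ to $m(u(1))$. Its concavity follows by randomizing with the seed, and its continuity at zero follows from that of $M$. The recursion is

$$\eta_0(c)=\eta^{(1)}\min(c,1),\qquad \eta_{t+1}=\mathcal T_{\rm out}\big(\beta\,\mathcal T_{\rm in}\,\eta_t\big). \tag{6}$$

Note that $\eta_t(0)=\eta^{(t)}$ and $\eta_t(1)=\eta^{(t+1)}$. The optimal SNR is therefore a staircase as a function of $\log Q/\log d$. It equals $\eta^{(t)}$ throughout the range $d^{2t-1}\ll Q\ll d^{2t+1}$, and $\eta_t$ is the exact shape of the next step. The optimal reader constructed below runs a sequential test at every node to decide when to stop refining the subtree beneath it.

**Theorem 2:** Let $\mathcal T^\circ$ be defined by (5) with $\sigma$ depending only on the seed, so that $\mathcal T^\circ u$ is the least concave majorant of $m\circ u$ on $[0,1]$. Let $\eta_t^\circ$ be given by (6) with $\mathcal T^\circ$ in place of $\mathcal T$. Then Theorem 1 holds for nonadaptive readers, with $\eta_t^\circ$ in place of $\eta_t$.

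To compare the two kinds of reader, define

$$D_{\rm in}(a,z)=\int e^{xz-ax^2/2}P_X(\mathrm dx),\qquad D_{\rm out}(a,z)=\mathsf E_N f\big(Y\big|z+\sqrt{\beta-a}\,N\big),$$

and in either model let $\Sigma_a=\partial_z^2\log D(a,B_a)$. In the input model, $\Sigma_a$ is the posterior variance of $X$. Let $V_{\rm in}$ and $V_{\rm out}$ denote $\Sigma_a^2/\mathsf E\Sigma_a^2$ at the fixed point of (4), that is, at $a=\eta$ and $a=\beta m_{\rm in}(\eta)$ respectively. Put

$$h=\mathsf E\{V_{\rm in}\log V_{\rm in}\}+\mathsf E\{V_{\rm out}\log V_{\rm out}\}. \tag{7}$$

**Theorem 3:** Under the assumptions of Section II-A, suppose that $\eta^{(1)}>0$. Then $\eta^{(t)}$ is strictly increasing and $0\le h<\infty$. Fix $\theta\in(0,1)$, let $c_t$ be the least $c$ with

$$\eta_t(c)=\eta^{(t)}+\theta\big(\eta^{(t+1)}-\eta^{(t)}\big),$$

and define $c_t^\circ$ likewise from $\eta_t^\circ$. Then

$$\lim_{t\to\infty}\frac1t\log c_t=-h,\qquad \lim_{t\to\infty}\frac1t\log c_t^\circ=0. \tag{8}$$

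Moreover, $h=0$ if and only if $P_X$ is Gaussian and the channel is Gaussian up to a sufficient statistic. The latter means that $f(y|w)=k(y)e^{-(w-T(y))^2/(2N_0)}$ for $\mu$-almost every $y$, for some functions $k,T$ and some $N_0>0$.

Hence the budget needed for one percent of the gain of iteration $t+1$, and the budget needed for ninety-nine percent of it, are both $d(\beta d^2e^{-h+o(1)})^t$. The large-system limit is taken before $t\to\infty$, and no claim is made for fixed $d$.

In the special case of additive Gaussian noise of variance $N_0$, the output quantity $\Sigma_a=-1/(N_0+\beta-a)$ is deterministic. If the input is also Gaussian, then $\mathcal T=\mathcal T^\circ$ in both models, and (6) reduces to

$$\eta_0(c)=\frac{c}{N_0+\beta},\qquad \frac1{\eta_{t+1}(c)}=N_0+\frac{\beta}{1+\eta_t(c)},\qquad 0\le c\le1 .$$

If instead $X=\pm1$, then $V_{\rm in}$ is proportional to $\operatorname{sech}^4B_\eta$. The density of $B_\eta$ is $(2\pi\eta)^{-1/2}e^{-\eta/2-z^2/(2\eta)}\cosh z$. Using $\int\operatorname{sech}^3=\pi/2$ and $\int\operatorname{sech}^3\log\operatorname{sech}=\frac\pi2(\frac12-\log2)$, we find

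$$e^{-h}\sim 8\pi e^{-2}\,\mathsf P\{N>\sqrt\eta\}\qquad(\eta\to\infty).$$

At high SNR, the optimal branching factor is thus that of BP multiplied by about $3.4$ times the bit error rate of BP.

## IV. Proof

### A. Notation

Fix $t$ and a sequence of $t$-regular matrices. Consider the tree of depth $2t+2$ rooted at $X_1$. Its leaves are symbols, and their parents are called *frontier chips*. Every asymptotic statement below concerns an arbitrary sequence of nodes of a given depth, and hence holds uniformly over such nodes.

With each node we associate the system formed by its subtree, with the edge to its parent deleted. Let $\mathsf P$ be the law of this system and let $\omega$ be the node's own variable. The *label* $\xi$ of a symbol is its value. The label of a chip is $\phi(Y,W)$, where $W$ is its channel input in this system.

Consider a node other than a leaf. Let it have $n$ children, with labels $\xi_j$ and edge weights $s_j$, and put

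$$\Xi=\sum_{j=1}^n s_j\xi_j .$$

Under the *reference law* $\mathsf R$, the children's systems and $\omega$ are independent. Each child has its own law $\mathsf P$, and $\omega$ has the law shown below, where $\bar f(y)=\mathsf Ef(y|\sqrt\beta N)$.

| Node | Law of $\omega$ under $\mathsf R$ | $\alpha$ | $b$ | $F(\omega,z)$ | $\zeta(\omega,z)$ |
|---|---|---|---|---|---|
| symbol | $P_X$ | $1$ | $J$ | $e^{\omega z-J\omega^2/2}$ | $\omega$ |
| chip | $\bar f\,\mathrm d\mu$ | $\beta$ | $\beta$ | $f(\omega\mid z)/\bar f(\omega)$ | $\phi(\omega,z)$ |

In both cases $\xi=\zeta(\omega,\Xi)$, $n/d\to\alpha$, and $ds_j^2\to1$ uniformly in $j$.

A *strategy* at a node sequentially probes chips of its subtree, possibly using a seed. It may also probe the value of a leaf whose parent has been probed. Leaf probes will stand in for reads outside the tree. The *yield* of a strategy is

$$I=\mathsf E\big(\mathsf E\{\xi\mid\text{transcript}\}\big)^2=\sup_e\mathsf E\{2e\xi-e^2\}, \tag{9}$$

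where expectations are under $\mathsf P$ and $e$ ranges over bounded functions of the transcript.

Let $\rho=\log d$. The *cost* $C$ at a frontier chip is zero if the chip is not probed. Otherwise it is the larger of $1$ and $\rho$ times the fraction of its leaves that are probed. At any higher node, $C$ is the average of the children's costs. Thus $0\le C\le\rho$, and chips above the frontier are free.

We shall repeatedly use the following fact. Under $\mathsf R$, at each stage of a strategy, the children are conditionally independent given the transcript. Each has its own law conditioned on the values probed within it. This follows by induction on the stage, since the next probe is determined by the transcript.

### B. The Brownian Limit of a Node

**Lemma 1:** Labels have zero mean and bounded third absolute moments. At each node other than a leaf, $\sum_js_j^2\mathsf E\xi_j^2\to b$, and

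$$\mathrm d\mathsf P/\mathrm d\mathsf R-F(\omega,\Xi)\to0\quad\text{in }\mathsf R\text{-probability}. \tag{10}$$

*Proof:* Let $\psi_w=\partial_w\sqrt{f(\cdot|w)}$. It is pointwise continuous in $w$. By Hölder's inequality and (2), $\int_E\psi_w^2\,\mathrm d\mu$ is at most a locally bounded multiple of $(\int_Ef(\cdot|w)\,\mathrm d\mu)^{1/3}$ for every set $E$. The theorems of Scheffé and Vitali then show that $w\mapsto\psi_w$ is continuous in $L^2(\mu)$.

Hence $w\mapsto\sqrt{f(\cdot|w)}$ is a continuously differentiable curve on the unit sphere of $L^2(\mu)$, with polynomially bounded speed. In particular, the score has zero mean and the Fisher information is continuous. The input of a chip has bounded moments of every order and converges in law to $\mathcal N(0,\beta)$. A chip label is therefore centered, has bounded third absolute moment, and has variance tending to $J$. This proves everything except (10).

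At a chip, the difference in (10) is zero. At a symbol, fix $\omega=x$ and put

$$r_j=\sqrt{f(Y_j|W_j+s_jx)/f(Y_j|W_j)}-1 .$$

Under $\mathsf R$ the $r_j$ are independent, and $\mathsf Er_j=-\frac12\mathsf Er_j^2$. The differentiability just proved gives $\mathsf E(r_j-s_jx\xi_j/2)^2=o(1/d)$ uniformly in $j$. Consequently $\max_j|r_j|=o_P(1)$ and

$$\sum_jr_j=\frac{x\Xi}2-\frac{Jx^2}8+o_P(1),\qquad \sum_jr_j^2=\frac{Jx^2}4+o_P(1).$$

The log-likelihood ratio is thus $2\sum_j\log(1+r_j)=x\Xi-Jx^2/2+o_P(1)$. ■

**Lemma 2:** Suppose the node is realized with law $\mathsf R$ on a space carrying a standard Brownian motion $B$ and a seed $U$. Suppose that $\omega,B,U$ are independent and that $\Xi-B_b\to0$ in probability. Extend $\mathsf P$ to this space by its density, and put $\mathrm d\mathsf P_*=F(\omega,B_b)\,\mathrm d\mathsf R$. Then

$$\|\mathsf P-\mathsf P_*\|_{\rm TV}\to0,\qquad \xi-\zeta(\omega,B_b)\to0\ \text{in probability}.$$

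Events of vanishing $\mathsf R$-probability have vanishing probability under $\mathsf P$ and $\mathsf P_*$.

*Proof:* The law of $(\omega,B_b)$ is fixed, and $F$ and $\zeta$ are continuous in $z$. This gives the claim about $\xi$. Together with (10), it shows that $(F(\omega,B_b)-\mathrm d\mathsf P/\mathrm d\mathsf R)^+\to0$ in probability. This variable is dominated by $F(\omega,B_b)$, which has a fixed integrable law. Its mean, the total variation distance, therefore tends to zero. The last claim follows from the same integrability. ■

Under $\mathsf P_*$, the pair $(\omega,B)$ on $[0,b]$ is exactly the output model at a chip. At a symbol it is the input model, by the Cameron–Martin formula. We use $\mathcal G_a$ and $M_a=\mathsf E_*\{\zeta(\omega,B_b)|\mathcal G_a\}$ accordingly, with $M$ constant after time $b$.

Now consider any strategy; at a chip, assume that it probes $\omega$ first. Let $\bar\xi_j$ be $\xi_j1\{|\xi_j|\le\rho\}$ minus its mean. By Lemma 1, $\max_j\|\bar\xi_j-\xi_j\|_2\to0$. Put

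$$\hat\xi_j=\mathsf E_{\mathsf R}\{\bar\xi_j\mid\text{transcript}\},\qquad A=\sum_js_j^2\hat\xi_j^2 .$$

The next lemma says that the strategy learns no more than it would by watching $B$ until about time $A$.

**Lemma 3:** There is a realization as in Lemma 2, and a $\mathcal G$-stopping time $\tau$, such that the transcript is $\mathcal G_\tau$-measurable and $\tau-A\to0$ in probability. Moreover,

$$I\le\mathsf E_*M_\tau^2+o(1). \tag{11}$$

*Proof:* Pad the strategy with idle steps so that it has a fixed length. After it ends, reveal all remaining variables of the children, one child at a time. Let $\hat\xi_{j,i}$ be the conditional mean of $\bar\xi_j$ under $\mathsf R$ after step $i$, and put

$$Z_i=\sum_js_j\hat\xi_{j,i},\qquad A_i=\sum_js_j^2\hat\xi_{j,i}^2 .$$

Each step changes at most one child, which is chosen predictably. Hence $Z_i$ is a martingale starting at zero, and $\Delta A_i$ has the same conditional mean as $(\Delta Z_i)^2$. With $\delta=4\rho\max_j|s_j|\to0$, we also have $|\Delta Z_i|\le\delta$ and $|\Delta A_i|\le\delta|\Delta Z_i|$.

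Skorokhod's theorem [11, Ch. 14] represents any centered variable $\Delta$ as Brownian motion stopped on leaving an independent random interval. The exit time has mean $\mathsf E\Delta^2$ and second moment at most $4\mathsf E\Delta^4$. Apply it successively to the conditional laws of $\Delta Z_i$, obtaining times $\tau_i$ with $Z_i=B_{\tau_i}$. At time $\tau_i$, sample the observation of step $i$ from its conditional law given the past and $\Delta Z_i$. All auxiliary randomness is placed in $U$. This realizes the node with law $\mathsf R$, and the first $i$ observations are $\mathcal G_{\tau_i}$-measurable.

The process $\tau_i-A_i$ is a martingale for the filtration generated by the observations and the times. Therefore

$$\mathsf E_{\mathsf R}(\tau_i-A_i)^2\le10\,\delta^2\sum_{k\le i}\mathsf E_{\mathsf R}(\Delta Z_k)^2=O(\delta^2).$$

Take for $\tau$ the time at which the strategy ends. At the last revealing step, $A_i=\sum_js_j^2\bar\xi_j^2\to b$ and $Z_i-\Xi\to0$ in probability. Thus $\tau_i\to b$ at that step, and $\Xi-B_b\to0$ as required.

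For (11), let $[\cdot]_k$ denote clipping to $[-k,k]$, let $\zeta=\zeta(\omega,B_b)$, and put $e=\mathsf E\{[\xi]_k\mid\text{transcript}\}$. By Lemma 2,

$$\mathsf Ee^2=\mathsf E\{2e[\xi]_k-e^2\}=\mathsf E_*\{2e[\zeta]_k-e^2\}+o(1)\le\mathsf E_*\big(\mathsf E_*\{[\zeta]_k|\mathcal G_\tau\}\big)^2+o(1).$$

Let $k\to\infty$, using the bound on third moments. ■

### C. Density Evolution With a Budget

For a profile $g$, let $g^*(\lambda)=\max_c\{g(c)-\lambda c\}$. Then $g(c)=\inf_{\lambda>0}\{\lambda c+g^*(\lambda)\}$ for all $c\ge0$. Say that the nodes of a given depth *have profile $g$* if they satisfy the following two properties.

**(U)** For every $\lambda>0$ and all strategies, $I-\lambda\mathsf EC\le g^*(\lambda)+o(1)$.

**(L)** For any $0\le c_1\le\dots\le c_k\le1$, there is a strategy that probes no leaves and has $k$ successive stopping points, called checkpoints. Its cost and yield at checkpoint $i$ satisfy $\mathsf EC^{(i)}\le c_i+o(1)$ and $I^{(i)}\ge g(c_i)-o(1)$.

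Together these force $I^{(i)}\to g(c_i)$. Property (L) asks for one strategy that is optimal at several budgets at once. This is what allows a parent to decide sequentially how much to spend on its children.

We first show that interleaving the children cannot beat their common profile.

**Lemma 4:** Suppose the children satisfy (U) with profile $g$, and put $u=\alpha g$. For strategies with bounded $\mathsf EC$, we have $A\le u(C)+o_P(1)$ under $\mathsf P$.

*Proof:* Fix $\lambda>0$. Put $H_j=\exp\{(\hat\xi_j^2-\lambda C_j)/\sqrt d\}$, which is a function of the probes made in child $j$ and their outcomes. Let $G_j$ be the largest conditional mean of the final value of $H_j$ obtainable by continuing to probe child $j$ alone from its current state. It is defined by finite backward induction.

Stopping is allowed, so $G_j\ge H_j$. A probe in child $j$ does not increase $G_j$ in conditional mean, and it leaves the other children unchanged. Thus $\prod_jG_j$ is an $\mathsf R$-supermartingale under any strategy at the parent.

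By (U) and Hoeffding's lemma, the initial value of $G_j$ is at most $\exp\{(g^*(\lambda)+o(1))/\sqrt d+O(\rho^4/d)\}$. For each $\epsilon>0$, Markov's inequality now gives

$$\mathsf R\Big\{\frac1n\sum_j\hat\xi_j^2>\lambda C+g^*(\lambda)+\epsilon\Big\}\le\exp\Big\{-\frac{(\epsilon-o(1))n}{\sqrt d}+O(\rho^4)\Big\}\to0 .$$

The $\mathsf P$-probability also vanishes, by Lemmas 2 and 3. On a bounded interval of costs, finitely many values of $\lambda$ attain the infimum representing $g$ to within $\epsilon$. Since $C$ is tight and $ns_j^2\to\alpha$, the lemma follows. ■

Next we show that nearly optimal times in (5) can be chosen to be nested.

**Lemma 5:** Given a profile $u$ and $\epsilon>0$, there are an integer $r$ and admissible times $\sigma_c\in\{0,1/r,\dots,1\}$, nondecreasing in $c\in[0,1]$, such that

$$\mathsf E\sigma_c\le c+\epsilon,\qquad \mathsf EM^2_{u(\sigma_c)}\ge(\mathcal Tu)(c)-\epsilon .$$

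The event $\{\sigma_c\le i/r\}$ depends on $B$ only through $B_{u(0)},B_{u(1/r)},\dots,B_{u(i/r)}$.

*Proof:* Take $r\ge1/\epsilon$. For $\lambda\ge0$, maximize $\mathsf E\{M_{u(\sigma)}^2-\lambda\sigma\}$ over admissible times on the grid. Both scalar models are Markov, so backward induction gives a maximizer that depends on $B$ as stated and does not use the seed. For $\lambda=0$ take $\sigma=1$.

Let $\sigma$ and $\sigma'$ be maximizers at prices $\lambda>\lambda'$. Compare them with $\sigma\wedge\sigma'$ and $\sigma\vee\sigma'$ respectively, and add the two inequalities. The terms in $M$ cancel, leaving $(\lambda-\lambda')\mathsf E(\sigma-\sigma')^+\le0$. Hence $\sigma\le\sigma'$ almost surely.

Use the prices $\lambda_k=k\epsilon$ for $0\le k\le k_0$, where $\lambda_{k_0}>m(u(1))/\epsilon$. Let $x_k=\mathsf E\sigma$ and $y_k=\mathsf EM_{u(\sigma)}^2$ for the $k$th maximizer. Then $x_0=1$ and $x_{k_0}\le\epsilon$. Put $c'=\min(c+1/r,1)$. Rounding an admissible time up to the grid cannot decrease $\mathsf EM_{u(\sigma)}^2$, so

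$$(\mathcal Tu)(c)\le y_k+\lambda_k(c'-x_k)\quad\text{for every }k. \tag{12}$$

If $c'\le x_{k_0}$, take the last maximizer. Otherwise $x_{k+1}<c'\le x_k$ for some $k$. Randomize between these two maximizers to obtain mean $c'$, using one uniform variable for all $c$ so that monotonicity is preserved. Optimality at $\lambda_k$ gives $y_k-y_{k+1}\ge\lambda_k(x_k-x_{k+1})$. The resulting value is therefore at least $y_{k+1}+\lambda_k(c'-x_{k+1})$, which is at least $(\mathcal Tu)(c)-\epsilon$ by (12) at $k+1$. ■

**Proposition 1:** Frontier chips have profile $\eta_0$. If the children of a higher node have profile $g$, then the node has profile $\mathcal T(\alpha g)$.

*Proof:* In proving (U) we may fix the seed, since $I-\lambda\mathsf EC$ is an average over its values. We may also assume that $\mathsf EC$ is bounded, since $I$ is.

*Frontier chips.* A strategy that probes nothing has $I=C=0$. Any other strategy has $C\ge1$, and the expected fraction of leaves that it probes is $O(1/\rho)$. Here $A$ is the sum of $s_j^2\bar\xi_j^2$ over the probed leaves, so uniform integrability gives $\mathsf EA\to0$. By Lemma 3, $\tau\to0$ in probability and $I\le m_{\rm out}(0)+o(1)=\eta^{(1)}+o(1)$. This proves (U), because $\eta_0^*(\lambda)=(\eta^{(1)}-\lambda)^+$.

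For (L), draw a uniform seed $U$ and probe the chip by checkpoint $i$ exactly when $U\le c_i$. The pair $(Y,\xi)$ converges in law to its counterpart in the output model. Taking $e$ bounded and continuous in (9) shows that probing $Y$ yields at least $\eta^{(1)}-o(1)$.

*Induction step for (U).* Put $u=\alpha g$. At a chip we may assume that $\omega$ is probed first, since it is free. Lemmas 3 and 4 give

$$\tau\le u(C)+o_P(1). \tag{13}$$

The time $\sigma=\min\{s\in[0,1]:u(s)\ge\tau\wedge u(1)\}$ is admissible. A profile is strictly increasing until it reaches its maximum, so $\sigma$ is a uniformly continuous, nondecreasing function of $\tau$. Thus (13) implies

$$\sigma\le\min(C,1)+o_P(1),\qquad \tau\le u(\sigma)+o_P(1).$$

The process $M$ has a fixed law, continuous paths and a square-integrable supremum. By (11),

$$I\le\mathsf E_*M^2_{\tau\vee u(\sigma)}+o(1)=\mathsf E_*M^2_{u(\sigma)}+o(1)\le(\mathcal Tu)(\mathsf E_*\sigma)+o(1).$$

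Since $\mathsf E_*\sigma\le\mathsf EC+o(1)$, this gives (U) for $\mathcal Tu$.

*Induction step for (L).* Fix $\epsilon$, and take $r$ and $\sigma_c$ from Lemma 5. Give the children their strategies from (L), with independent seeds and with checkpoints for the budgets $0,1/r,\dots,1$. At a chip, first probe $\omega$. In round $i$, advance every child to its checkpoint for budget $i/r$ and compute

$$Z^{(i)}=\sum_js_j\,\mathsf E_{\mathsf R}\{\xi_j\mid\text{transcript of child }j\text{ at that checkpoint}\}.$$

Suppose first that all rounds are run. Under $\mathsf R$, the vector $(Z^{(0)},\dots,Z^{(r)},\Xi)$ is a sum of independent centered vectors satisfying Lyapunov's condition. For $i\le i'$, both $\mathsf E_{\mathsf R}Z^{(i)}Z^{(i')}$ and $\mathsf E_{\mathsf R}Z^{(i)}\Xi$ equal $\sum_js_j^2I_j^{(i)}$, which tends to $u(i/r)$. The vector therefore converges in law to $(B_{u(0)},\dots,B_{u(1)},B_b)$.

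Couple the two vectors, independently of $\omega$ and the parent's seed, so that their difference vanishes in probability. Lemma 2 then applies. The children's costs are independent under $\mathsf R$ and bounded by one, so the cost after round $i$ is at most $i/r+o_P(1)$.

It remains to apply the rules $\sigma_{c_1}\le\dots\le\sigma_{c_k}$ with $Z^{(i)}$ in place of $B_{u(i/r)}$. First approximate each $M_{u(i/r)}$ in $L^2(\mathsf P_*)$ by a bounded continuous function of $B_{u(i/r)}$ and, at a chip, of $Y$. Next approximate the finitely many decision sets, in $\mathsf P_*$-probability, by sets with null boundary. Restore the order of the resulting times by taking successive maxima. These changes affect the two expectations in Lemma 5 arbitrarily little.

By the continuous mapping theorem and (9), the resulting $i$th checkpoint has expected cost at most $c_i+2\epsilon+o(1)$ and yield at least $(\mathcal Tu)(c_i)-2\epsilon-o(1)$. Letting $\epsilon\to0$ sufficiently slowly proves (L). ■

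### D. Proof of Theorems 1 and 2

By Proposition 1, the children of the root have profile $\eta_t$.

*Converse.* Any reader can be simulated by a strategy at the root. Generate all symbols outside the tree from the seed. Chips beyond distance $2t+3$ can then be simulated without probes. A chip at distance $2t+3$ meets the tree in exactly one leaf, so it can be simulated after probing that leaf and its parent.

Each read adds at most one to the sum of the frontier costs. Each frontier cost enters the cost of the root with weight $(1+o(1))/L_t$. Hence $C\le c+o(1)$, and (13) gives $\tau\le\gamma+o_P(1)$, where $\gamma=\eta_t(c)$.

Choose $\gamma'\downarrow\gamma$ so slowly that $\mathsf P_*\{\tau\le\gamma'\}\to1$. On this event, the transcript is a function of $U$ and $(B_a)_{a\le\gamma'}$. Under $\mathsf P_*$, the variable $B_{\gamma'\wedge J}$ is sufficient for $X$ in these data. They can therefore be generated from the channel (3) with SNR $\gamma'\wedge J\to\gamma$. The joint law in (3) is continuous in the SNR in total variation, and $\|\mathsf P-\mathsf P_*\|_{\rm TV}\to0$. This proves part 2.

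*Achievability.* Let $c>0$ and $0<c'<\min(c,1)$. Run each child of the root to a single checkpoint with budget $c'$, and form the weighted sum used in the proof of (L). As shown there, $X_1$ and this sum converge jointly in law to $(X,B_{\eta_t(c')})$, and $C\le c'+o_P(1)$.

There are only $O(L_t/d^2)$ chips above the frontier. The number of reads is therefore less than $Q$ with probability tending to one, and the reader aborts if it would exceed $Q$. Let $c'\uparrow\min(c,1)$ slowly and rescale the statistic to obtain part 1. If $\gamma=0$, independent noise serves as $\hat Z$. If $c=0$ and $t\ge1$, use the case just proved with $t-1$ and budget $L_{t-1}$, since $\eta_{t-1}(1)=\eta_t(0)$.

The statement about mean-square error follows from parts 1 and 2, by approximating estimators by bounded continuous functions and by clipping $X$.

For Theorem 2, restrict (U) and (L) to nonadaptive strategies. With the seed fixed, the $H_j$ in Lemma 4 are independent under $\mathsf R$. The mean of their product then factors, and the restricted form of (U) suffices. The cost $C$ is deterministic, so the induction step for (U) may use the constant time $\sigma=\min(C,1)$. In Lemma 5, maximize over constant times. The times $\sigma_c$ then depend only on the seed, and the strategies constructed for (L) are nonadaptive. The rest of the proof is unchanged. ■

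### E. Proof of Theorem 3

*Preliminaries.* Let $a>0$, with $a<\beta$ in the output model. Then $D$ is smooth and $M_a=\partial_z\log D(a,B_a)$, by Bayes' formula and, in the output model, Gaussian integration by parts. Itô's formula gives $\mathrm d\langle M\rangle_a=\Sigma_a^2\,\mathrm da$. Hence, for admissible $\sigma$,

$$\mathsf EM_{u(\sigma)}^2-m(u(0))=\mathsf E\int_0^\sigma\Sigma_{u(s)}^2\,u'(s)\,\mathrm ds. \tag{14}$$

In the input and output models respectively,

$$\Sigma_a=\operatorname{var}\{X|\mathcal G_a\},\qquad \Sigma_a=\frac{\operatorname{var}\{B_\beta|\mathcal G_a\}}{(\beta-a)^2}-\frac1{\beta-a}.$$

Since $\beta m_{\rm in}(\eta)<\beta$, Doob's inequality shows that the supremum of $|\Sigma_a|$ over all positive times up to the fixed point has moments of every order.

*The Gaussian case.* Suppose that $\Sigma_a^2$ is almost surely equal to a constant $\kappa^2$, with $\kappa\ge0$. In the input model, $\log D(a,\cdot)$ is then quadratic. By uniqueness of Laplace transforms, $P_X$ is Gaussian.

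In the output model, $\log D(a,\cdot)$ is quadratic with second derivative $\pm\kappa$ for $\mu$-almost every $y$. We have $\int[D(a,z)+D(a,-z)]\,\mathrm d\mu=2$ for all $z$. Letting $z\to\infty$, Fatou's lemma shows that the quadratic can be convex and nonconstant only on a null set of $y$. If $\kappa=0$, it follows that $M_a=0$, contradicting $m_{\rm out}(a)\ge\eta^{(1)}>0$. Thus $\kappa>0$, and $D(a,z)$ is proportional to $e^{-\kappa(z-T(y))^2/2}$. Taking Fourier transforms in $z$ shows that $f$ has the stated form with $N_0=1/\kappa-(\beta-a)$. This number is positive by the Riemann–Lebesgue lemma.

Conversely, a Gaussian input and a channel of the stated form have deterministic $\Sigma_a$. The argument also shows that $m'(a)=\mathsf E\Sigma_a^2>0$ in both models. Hence $\eta^{(t)}$ is strictly increasing and $h$ is well defined and finite. The strict form of Jensen's inequality gives the characterization of $h=0$.

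*Moments of the slope.* For a nonconstant profile $u$ and $p>0$, put

$$\Phi_p(u)=\int_0^1\Big(\frac{u'(s)}{u(1)-u(0)}\Big)^p\mathrm ds .$$

Let $g=\mathcal Tu$. Let $V^*$ be the supremum of $\Sigma_a^2$ over $u(0)<a\le u(1)$, and put $\tilde V=\mathsf E\{V^*|\mathcal G_{u(0)}\}$. For $\lambda>0$, concavity and (14) give

$$\int_0^1(g'-\lambda)^+=\sup_\sigma\mathsf E\int_0^\sigma\big(\Sigma_{u(s)}^2u'(s)-\lambda\big)\mathrm ds\le\mathsf E\int_0^1(V^*u'-\lambda)^+, \tag{15}$$

$$\int_0^1\min(g',\lambda)=\inf_\sigma\mathsf E\Big\{\lambda\sigma+\int_\sigma^1\Sigma_{u(s)}^2u'(s)\,\mathrm ds\Big\}\le\mathsf E\int_0^1\min(\tilde Vu',\lambda). \tag{16}$$

For the inequality in (16), take $\sigma$ to be the length of the initial interval on which $\tilde Vu'>\lambda$. This time is $\mathcal G_{u(0)}$-measurable and hence admissible.

Integrate against $\lambda^{p-2}\mathrm d\lambda$, using (15) if $p>1$ and (16) if $p<1$. The result is

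$$\int_0^1(g')^p\le\mathsf E\hat V^p\int_0^1(u')^p,$$

where $\hat V=V^*$ if $p>1$ and $\hat V=\tilde V$ if $p<1$. Also $g(1)-g(0)=\int_{u(0)}^{u(1)}\mathsf E\Sigma_a^2\,\mathrm da$.

Along the recursion (6), the range of $u$ shrinks to the fixed point. By dominated convergence, $V^*$ tends in every $L^p$ to the value of $\Sigma^2$ there, and $\tilde V$ has the same limit in $L^1$. Each application of $\mathcal T$ thus multiplies $\Phi_p$ by at most a finite factor, which tends to $\mathsf EV_{\rm in}^p$ or $\mathsf EV_{\rm out}^p$. Since $\Phi_p(\eta_0)=1$,

$$\limsup_{t\to\infty}\frac1t\log\Phi_p(\eta_t)\le\chi(p):=\log\mathsf EV_{\rm in}^p+\log\mathsf EV_{\rm out}^p. \tag{17}$$

Note that $\chi(1)=0$ and $\chi'(1)=h$.

*The exponent.* Let $\ell_t=(\eta_t-\eta^{(t)})/(\eta^{(t+1)}-\eta^{(t)})$. For $p>1$, Hölder's inequality gives

$$\theta^p=\ell_t(c_t)^p\le c_t^{p-1}\Phi_p(\eta_t).$$

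By (17), $\liminf t^{-1}\log c_t\ge-\chi(p)/(p-1)$. For $p<1$, concavity gives $\ell_t'\le1/c_t$ on $[c_t,1]$, so

$$1-\theta=\int_{c_t}^1\ell_t'\le c_t^{p-1}\Phi_p(\eta_t).$$

Hence $\limsup t^{-1}\log c_t\le\chi(p)/(1-p)$. Letting $p\to1$ from each side proves the first limit in (8).

Finally, for nonadaptive readers, (14) and Jensen's inequality give

$$(\mathcal T^\circ u)(c)-(\mathcal T^\circ u)(0)\le\mathsf EV^*\,\big(u(c)-u(0)\big).$$

Each half-step therefore multiplies the normalized profile by at most a finite factor, which tends to one. It follows that $\theta\le e^{o(t)}c_t^\circ$. Since $c_t^\circ\le1$, this proves the second limit in (8). ■
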